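# The Ordering of Machine Learnable Classes

Claude

*Autonomous unpublished manuscript*

An *improvement* of a learnable class of computable functions is a superclass that is still learnable in the limit. Answering a question of Wiehagen, Case and Fulk showed that an infinite improvement always exists. We determine the complexity of all first-order questions of this kind. For each of the criteria \(\mathrm{Ex}^a\) and \(\mathrm{Bc}^m\) (\(m\) finite), the theory of the learnable classes under inclusion is many-one equivalent to true second-order arithmetic. This remains so modulo finite differences, and the lower bound holds already among the improvements of any one learnable class. Hence some such questions are independent of ZFC, if ZFC is consistent. We also show that the first-order theory of the machines, ordered by their \(\mathrm{Ex}^a\) learning power, determines the number \(a\) of errors allowed.

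## 1. INTRODUCTION

Suppose we own a machine that learns the class \(\mathcal{PR}\) of primitive recursive functions. Shown the values of any one of them, it guesses programs and eventually keeps a correct one [10]. Write \(\mathrm{Ex}\) for the family of classes that can be learned in this way. We may wish to replace our machine by one that learns \(\mathcal{PR}\) and more. Since \(\mathrm{Ex}\) is not closed under union [3, 6], we cannot assume that two such replacements can be combined. The available choices form a partial ordering.

**Definition 1.** An *improvement* of \(\mathcal S\in\mathrm{Ex}\) is a class in \(\mathrm{Ex}\) that includes \(\mathcal S\). \(\mathrm{Imp}(\mathcal S)\) is the set of improvements of \(\mathcal S\), ordered by inclusion. \(\mathrm{Imp}^*(\mathcal S)\) is its quotient modulo finite differences.

Thus \(\mathrm{Imp}(\emptyset)\) is \(\mathrm{Ex}\) itself. As usual, a learnable class need not have an effective description.

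Wiehagen asked whether \(\mathrm{Imp}^*(\emptyset)\) has a maximal element, and Case and Fulk [7] proved that it has none. It is also known that three classes have a common upper bound whenever every two of them do [1]. Both are first-order laws. One might hope that a few such laws give the whole theory of the ordering, as they do for the subsets of a countable set modulo finite differences.

In Section 3 we show that the theory is as complicated as it could possibly be: it is equivalent to true second-order arithmetic. The same holds above \(\mathcal{PR}\). Informally, *every question of second-order arithmetic is a question about how to improve a learner of the primitive recursive functions.* Maximal classes are the key to the proof. They do exist inside suitable larger classes, and there they can serve as numbers.

Section 3 also shows that the ordering of the machines themselves distinguishes the criteria \(\mathrm{Ex}^a\), although Wiehagen's question has the same answer for all of them. Section 4 treats language learning, earlier work, and open problems.

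## 2. PRELIMINARIES

Background can be found in [8, 13, 15].

\(N\) is the set of natural numbers, \(\varphi\) is an acceptable numbering of the partial computable functions, and \(\mathcal R\) is the class of total computable functions. We fix a computable pairing \(\langle\cdot,\cdot\rangle\) and a computable injection \(\mathrm{pad}\) with \(\varphi_{\mathrm{pad}(p,x)}=\varphi_p\).

The letters \(\sigma,\tau,\rho\) denote *strings*, that is, finite sequences of numbers. Concatenation is written \(\sigma^\frown\tau\), and \(f[n]\) is the string \(f(0),\dots,f(n-1)\). For sets, \(X\subseteq^*Y\) means that \(X-Y\) is finite, and \(X=^*Y\) means that \(X\subseteq^*Y\subseteq^*X\).

An *anomaly* of a program \(p\) on \(f\) is an \(x\) at which \(\varphi_p(x)\) is undefined or differs from \(f(x)\). A *machine* is a total computable map from strings to programs. Let \(a\in N\cup\{*\}\), and read "at most \(*\)" as "finitely many."

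- \(M\) *\(\mathrm{Ex}^a\)-identifies* \(f\in\mathcal R\) iff the sequence \(M(f[n])\) converges to a program with at most \(a\) anomalies on \(f\).
- \(M\) *\(\mathrm{Bc}^a\)-identifies* \(f\in\mathcal R\) iff, for all large \(n\), \(M(f[n])\) has at most \(a\) anomalies on \(f\).

The superscript \(0\) is omitted. A *criterion* will mean one of \(\mathrm{Ex}^a\), for \(a\in N\cup\{*\}\), or \(\mathrm{Bc}^m\), for \(m\in N\). For a criterion \(I\), the class of all functions that \(M\) \(I\)-identifies is \(I(M)\). The letter \(I\) also denotes the family of all subclasses of the classes \(I(M)\).

We use three standard facts.

- Each \(I\) is closed under adding finitely many computable functions.
- \(\mathrm{Ex}^a\subseteq\mathrm{Bc}\), since conjectures can be patched with the data.
- There is an effective list of machines in which every class \(\mathrm{Ex}^a(M)\) is realized.

We also use the usual diagonal argument: given countably many subsets of \(N\), there is an infinite set along which membership in each of them is eventually constant.

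We regard sentences of second-order arithmetic, by the standard translation, as monadic second-order sentences about the hereditarily finite sets \((V_\omega,\in)\). One monadic sentence \(\chi\) characterizes this structure up to isomorphism. It says that the relation is extensional and well founded, that the empty set and the adjunctions \(x\cup\{y\}\) exist, and that the only subset of the domain that contains the empty set and is closed under adjunction is the whole domain.

## 3. RESULTS

**Definition 2.** For a criterion \(I\) and \(\mathcal S\in I\), the orderings \(\mathrm{Imp}_I(\mathcal S)\) and \(\mathrm{Imp}^*_I(\mathcal S)\) are as in Definition 1, with \(I\) in place of \(\mathrm{Ex}\).

**THEOREM 1.** *There is an algorithm that turns each sentence \(\theta\) of second-order arithmetic into a first-order sentence \(\theta^\#\) about a partial ordering such that, for every criterion \(I\) and every \(\mathcal S\in I\),*
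\[
\theta\text{ is true}\iff \mathrm{Imp}_I(\mathcal S)\models\theta^\#\iff \mathrm{Imp}^*_I(\mathcal S)\models\theta^\#.
\]
*If \(\mathcal S\) is definable in second-order arithmetic, as are \(\emptyset\), \(\mathcal{PR}\), and every \(I(M)\), then the theories of both orderings are many-one equivalent to true second-order arithmetic.*

*Proof.* The ordering \(\mathrm{Imp}_I(\mathcal S)\) is isomorphic to
\[
\mathcal L=\{X\subseteq\mathcal R-\mathcal S:\ \mathcal S\cup X\in I\}.
\]
Let \(L_0,L_1,\dots\) list the classes \(I(M)-\mathcal S\) for which \(\mathcal S\subseteq I(M)\). Then \(\mathcal L\) consists exactly of the subsets of the \(L_e\). Call \(X\) and \(Y\) *compatible* iff \(X\cup Y\in\mathcal L\).

Claims 1–3 construct a configuration in \(\mathcal L\) whose compatibilities we know. Claims 4 and 5 use it to interpret arithmetic. The first claim adapts the dichotomy and diagonalization of Case and Fulk [7], producing a whole tree of new functions.

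**CLAIM 1.** *There is an injection \(\Theta:\mathcal R\to\mathcal R-\mathcal S\) such that \(\Theta[X]\in\mathcal L\) for all \(X\in\mathrm{Ex}\), and \(\Theta^{-1}[X]\in\mathrm{Bc}\) for all \(X\in\mathcal L\).*

*Proof of Claim 1.* Choose \(m\) with \(I\subseteq\mathrm{Bc}^m\), and \(M\) with \(\mathcal S\subseteq\mathrm{Bc}^m(M)\).

*Case (1).* Every string is extended by a member of \(\mathcal S\). Then every \(\sigma\) has an extension \(\rho\) such that \(\varphi_{M(\rho)}\) has infinite domain. So we can search effectively for \(\tau\supseteq\rho\supseteq\sigma\) such that \(\varphi_{M(\rho)}\) converges and disagrees with \(\tau\) at \(m+1\) arguments. Let \(r(\sigma)\) be the first such \(\tau\) found, and let \(T(\emptyset)\) be empty.

*Case (2).* Some string is extended by no member of \(\mathcal S\). Let \(T(\emptyset)\) be that string, and let \(r(\sigma)=\sigma\).

In both cases put
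\[
T(\sigma^\frown y)=r\bigl(T(\sigma)^\frown y^{2m+1}\bigr),\qquad \Theta(f)=\bigcup_n T(f[n]),
\]
where \(y^{2m+1}\) consists of \(2m+1\) copies of \(y\). This defines an injection on all total functions. Its range misses \(\mathcal S\). In Case (2) this is immediate. In Case (1), infinitely many outputs of \(M\) on \(\Theta(f)\) have more than \(m\) anomalies.

Let \(\mathcal T\) be the set of initial segments of the strings \(T(\sigma)\). The entry following \(T(\sigma)\) determines which \(T(\sigma^\frown y)\) can come next. Hence \(\mathcal T\) is decidable and its infinite paths are the functions \(\Theta(f)\). Every member of \(\mathcal S\) therefore eventually leaves \(\mathcal T\).

Let \(X\subseteq\mathrm{Ex}(M_1)\), and consider the following machine. Off \(\mathcal T\), it copies an \(I\)-learner of \(\mathcal S\). On \(\tau\in\mathcal T\), it finds the longest \(\sigma\) with \(T(\sigma)\subseteq\tau\), taking \(\sigma\) empty if there is none. It then outputs a program, depending only on \(p=M_1(\sigma)\), that computes \(\Theta(\varphi_p)\) if \(\varphi_p\) is total. This machine \(I\)-identifies \(\mathcal S\cup\Theta[X]\).

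Conversely, let \(X\in\mathcal L\), so that \(X\subseteq\mathrm{Bc}^m(M_2)\) for some \(M_2\). Let \(d(p)\) be a program that computes its values in order, as follows. Having computed the string \(\sigma\), it runs \(p\) in parallel on the \(2m+1\) arguments following \(T(\sigma)\), and takes the first value returned \(m+1\) times. If \(p\) has at most \(m\) anomalies on \(\Theta(f)\), then \(\varphi_{d(p)}=f\). So \(\sigma\mapsto d(M_2(T(\sigma)))\) Bc-identifies \(\Theta^{-1}[X]\). □

We next arrange the classes of the non-union theorem [3, 6] in three layers. The *column* of \(f\) is \(f(0)\). Suppose there is a last \(x\ge2\) with \(f(x)\) odd, say \(f(x)=2\langle j,p\rangle+1\). Then \(f\) has *row* \(j\) and *tag* \(p\). Define subclasses of \(\mathcal R\) by
\[
\begin{aligned}
\mathcal A_v&=\{f: f\text{ has column }v\text{ and }\varphi_{f(1)}=f\},\\
\mathcal B_{j,v}&=\{f: f\text{ has column }v\text{ and row }j,\text{ and its tag is a program for }f\},\\
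\mathcal C_{j,v}&=\{f: f\text{ has column }v\text{ and row }j,\text{ and is eventually zero}\}.
\end{aligned}
\]
For decidable sets \(U\subseteq N\) and \(D\subseteq N^2\), the class
\[
\bigcup_{v\in U}\mathcal A_v\ \cup\bigcup_{v\notin U,\ (j,v)\in D}\mathcal B_{j,v}\ \cup\bigcup_{v\notin U,\ (j,v)\notin D}\mathcal C_{j,v}
\tag{1}
\]
belongs to \(\mathrm{Ex}\). Indeed, a machine reads the column and, outside \(U\), finds the row in the limit. It accordingly outputs \(f(1)\), the latest tag, or a canonical program for the data followed by zeros.

**CLAIM 2.** *Let \(F\) be a finite set of machines, and let \(v\in N\). There are \(\alpha\in\mathcal A_v\) and, for all \(j\), functions \(\beta_j\in\mathcal B_{j,v}\) and \(\gamma_j\in\mathcal C_{j,v}\), such that no machine in \(F\) Bc-identifies both \(\alpha\) and \(\beta_j\), or both \(\beta_j\) and \(\gamma_j\).*

*Proof of Claim 2.* Let \(\Gamma\) be either \(N\) or the set of even numbers. A \(\Gamma\)-extension of a string is an extension whose new entries lie in \(\Gamma\). Let \(\sigma_0,\sigma_1,\dots\) be a computable sequence of strings, and let \(\Omega\) be the set of all their finite \(\Gamma\)-extensions. We first show:

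(†) There are \(p\) and \(\tau\in\Omega\) such that \(\varphi_p\) is a total \(\Gamma\)-extension of \(\sigma_p\), and no machine in \(F\) that Bc-identifies \(\varphi_p\) Bc-identifies any total \(\Gamma\)-extension of \(\tau\).

Call \(G\subseteq F\) *dense* iff every string in \(\Omega\) has a total \(\Gamma\)-extension that some member of \(G\) Bc-identifies. Given a dense \(G\) and \(\sigma\in\Omega\), we can search effectively for \(M\in G\) and a \(\Gamma\)-extension \(\rho\) of \(\sigma\) with \(\varphi_{M(\rho)}(|\rho|)\) defined. Appending a suitable one of \(0,2\) to \(\rho\) then makes \(M(\rho)\) wrong.

Starting from \(\sigma_p\), repeat forever the following round: perform this step once for each dense \(G\), and then append a zero. The list of dense sets is finite and independent of \(p\). So the resulting total function is computable uniformly in \(p\), and by the recursion theorem it equals \(\varphi_p\) for some \(p\).

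Every dense set has a member that is wrong infinitely often on \(\varphi_p\). The set of machines in \(F\) that Bc-identify \(\varphi_p\) is therefore not dense. This proves (†).

Apply (†) with \(\Gamma=N\) and \(\sigma_p=(v,p)\), obtaining \(\alpha\in\mathcal A_v\) and a string \(\tau\). For each \(j\), apply it again with \(\Gamma\) the even numbers and \(\sigma_p=\tau^\frown(2\langle j,p\rangle+1)\). This gives \(\beta_j\in\mathcal B_{j,v}\), which extends \(\tau\), and a string \(\tau_j\). Let \(\gamma_j\) be \(\tau_j\) followed by zeros. These functions are as required. □

**CLAIM 3.** *There are an infinite \(H\subseteq N\), a set \(W\), and three families \((A_v)\), \((B_{j,v})\), \((C_j)\), for \(j\in N\) and \(v\in H\), each consisting of pairwise disjoint infinite sets, with the following properties. Put*
\[
A=\bigcup_vA_v,\qquad B_j=\bigcup_vB_{j,v},\qquad B=\bigcup_jB_j,\qquad C=\bigcup_jC_j.
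\]
*Then \(A,B,C,W\in\mathcal L\), and:*

(a) *A set \(X\subseteq C\) is compatible with \(B\) iff \(X\) is finite.*

(b) *A set \(X\subseteq C\) is compatible with \(B_j\) iff \(X\cap C_j\) is finite.*

(c) *For each \(e\), either \(C-L_e\) is finite or \(C_j\subseteq^*C-L_e\) for some \(j\).*

(d) *A set \(X\subseteq A\) is compatible with \(W\) iff it meets only finitely many \(A_v\).*

(e) *Suppose \(X\subseteq A\) meets only finitely many \(A_v\), and \(Y\subseteq B_j\). Then \(X\) and \(Y\) are compatible iff there is no \(v\) for which \(X\cap A_v\) and \(Y\cap B_{j,v}\) are both infinite.*

(f) *Suppose \(Y\subseteq B\), \(P\subseteq C\), and \(P=^*C_j\). Then \(Y\) and \(P\) are compatible iff \(Y\) meets \(B_{j,v}\) for only finitely many \(v\).*

*Proof of Claim 3.* Let \(K_e=\Theta^{-1}[L_e]\). It suffices to construct such sets in \(\mathcal R\), with the \(K_e\) in the role of the \(L_e\), and then take their images under \(\Theta\). By Claim 1, each \(K_e\) is in \(\mathrm{Bc}\), and each class in \(\mathrm{Ex}\) lies within some \(K_e\).

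For each \(v\) and \(n\), apply Claim 2 to Bc-learners of \(K_0,\dots,K_n\). Call the resulting functions \(\alpha_{v,n}\), \(\beta_{j,v,n}\), \(\gamma_{j,v,n}\). Thus
\[
e\le n\ \Longrightarrow\ \{\alpha_{v,n},\beta_{j,v,n}\}\not\subseteq K_e\ \text{ and }\ \{\beta_{j,v,n},\gamma_{j,v,n}\}\not\subseteq K_e.
\tag{2}
\]
Passing to a subsequence in \(n\) preserves (2). We may therefore assume that, for all \(e,j,v\), the truth values of \(\alpha_{v,n}\in K_e\) and \(\beta_{j,v,n}\in K_e\) are eventually constant in \(n\). Choose \(t(j,v)\ge j+v\) such that, for all \(e\le j+v\), both are constant from \(t(j,v)\) on. Put
\[
A_v=\{\alpha_{v,n}:n\ge t(0,v)\},\qquad B_{j,v}=\{\beta_{j,v,n}:n\ge t(j,v)\},\qquad c_{j,v}=\gamma_{j,v,t(j,v)}.
\]
For any \(g\in\mathcal R\), the classes \(\{g\}\cup\mathcal B_{0,v}\) and \(\{g\}\cup\mathcal A_v\) are in \(\mathrm{Ex}\). By (2), then, \(g\) occurs only finitely often in each of the sequences \((\alpha_{v,n})_n\) and \((\beta_{j,v,n})_n\). So \(A_v\) and \(B_{j,v}\) are infinite. Moreover:

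(i) No \(K_e\) has infinite intersection with both \(A_v\) and \(B_{j,v}\). Otherwise it would contain \(\alpha_{v,n}\) and \(\beta_{j,v,n}\) for all large \(n\).

(ii) If \(e\le v\), then \(K_e\) does not meet both \(A_v\) and \(B_{0,v}\). Otherwise it would include both.

(iii) If \(e\le j+v\) and \(K_e\) meets \(B_{j,v}\), then \(c_{j,v}\notin K_e\). This is because \(K_e\) then contains \(\beta_{j,v,t(j,v)}\).

Choose an infinite \(H\) such that, for all \(e,j\), the truth value of \(c_{j,v}\in K_e\) is eventually constant along \(v\in H\). Let \(C_j\) be \(\{c_{j,v}:v\in H\}\), with finitely many members removed so that each \(K_e\) with \(e\le j\) includes or misses \(C_j\). Let \(W\) consist of one member of \(B_{0,v}\) for each \(v\in H\). Disjointness within each family follows from the rows and columns.

Each of \(A,B,C,W\) lies within a class (1). For the "if" directions, the union in question lies, apart from finitely many functions, within the class (1) given by the following choices.

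| Part | \(U\) | \(D\) |
|---|---|---|
| (a) | \(\emptyset\) | \(N^2\) |
| (b) | \(\emptyset\) | \(\{j\}\times N\) |
| (d) | \(\{v:X\text{ meets }A_v\}\) | \(N^2\) |
| (e) | \(\{v:X\cap A_v\text{ is infinite}\}\) | \(N^2\) |
| (f) | \(\emptyset\) | \(N^2-\{(j,v):v\ge v_0\}\), for large \(v_0\) |

For the "only if" directions, let \(K_e\) include the union. In (a) and (b), \(K_e\) meets every relevant \(B_{j,v}\), so by (iii) it contains the corresponding \(c_{j,v}\) only when \(j+v<e\). Part (d) follows from (ii), and (e) from (i). In (f), \(K_e\) contains \(c_{j,v}\) for all large \(v\in H\), so by (iii) it misses \(B_{j,v}\) for all large \(v\in H\).

For (c), suppose \(C-K_e\) almost includes no \(C_j\). Then it has finite intersection with each \(C_j\), and empty intersection when \(j\ge e\). Hence it is finite. □

We now describe the interpretation. Its parameters are *arbitrary* members \(A,B,C,W,Y_0,Y_1\) of \(\mathcal L\).

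A subset of \(C\) is *small* iff it is compatible with \(B\). For \(P,Q\subseteq C\), write \(P\approx Q\) iff \(P-Q\) and \(Q-P\) are small.

A set \(P\subseteq C\) is a *remainder* iff it is not small and there is a \(Z\in\mathcal L\), compatible with \(C-P\), such that every subset of \(P\) compatible with \(Z\) is small. This is a local form of Wiehagen's notion: within \(Z\cup C\), the class \(Z\cup(C-P)\) admits only small improvements. A *point* is a remainder \(P\) such that \(P-Q\) is small for every remainder \(Q\subseteq P\). A set \(X\subseteq C\) *selects* a point \(P\) iff \(P-X\) is small.

For \(X\subseteq A\), \(Y\in\mathcal L\), and a point \(P\), say that \(X\) *avoids \(Y\) at \(P\)* iff there is a \(Y'\subseteq Y\) such that

- \(Y'\) is compatible with \(P\), and
- every subset of \(X\) compatible with \(W\) is compatible with \(Y-Y'\).

For points \(P,Q\), write \(P\mathrel\varepsilon Q\) iff every \(X\subseteq A\) that avoids \(Y_1\) at \(Q\) also avoids \(Y_0\) at \(P\).

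The parameters are *proper* iff the following three conditions hold.

- The union of two small sets is small.
- For any points \(P,Q\), either \(P\approx Q\) or \(P\cap Q\) is small.
- The relation \(\varepsilon\) respects \(\approx\).

For proper parameters, \(\approx\) is an equivalence relation and selection respects it. The *coded structure* is the set of points modulo \(\approx\), with the relation \(\varepsilon\).

**CLAIM 4.** *For all proper parameters, every subset of the coded structure is the set selected by some \(X\subseteq C\).*

*Proof of Claim 4.* Let \(P\) be a remainder with witness \(Z\), and choose \(L_e\supseteq Z\cup(C-P)\). Then \(C-L_e\subseteq P\). Also \(P\cap L_e\) is compatible with \(Z\), hence small. Therefore
\[
P\approx C-L_e.
\tag{3}
\]
It follows that the coded structure is countable. List one representative of each of its elements as \(P_0,P_1,\dots\). The sets \(P'_k=P_k-\bigcup_{i<k}P_i\) are pairwise disjoint. They satisfy \(P'_k\approx P_k\), and so are not small. For any set \(J\) of indices, \(\bigcup_{k\in J}P'_k\) thus selects exactly the \(P_k\) with \(k\in J\). □

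**CLAIM 5.** *For every \(E\subseteq N^2\), there are proper parameters whose coded structure is isomorphic to \((N,E)\).*

*Proof of Claim 5.* Take \(A,B,C,W\) from Claim 3. By (a), small means finite. By (b), every \(P\subseteq C\) with \(P=^*C_j\) is a remainder, with witness \(B_j\). By (c) and the argument for (3), every remainder almost includes some \(C_j\). Hence the points are exactly the subsets of \(C\) that differ finitely from some \(C_j\).

For \(X\subseteq A\), let \(\mathrm{col}(X)=\{v\in H:X\cap A_v\text{ is infinite}\}\). Given sets \(V_j\subseteq H\), let \(Y=\bigcup_j\bigcup_{v\in V_j}B_{j,v}\). We show that, for a point \(P=^*C_j\),
\[
X\text{ avoids }Y\text{ at }P\iff V_j\cap\mathrm{col}(X)\text{ is finite}.
\tag{4}
\]

Suppose the intersection is finite. Obtain \(Y'\) from \(Y\) by removing the sets \(B_{j,v}\) with \(v\in V_j-\mathrm{col}(X)\). By (f), \(Y'\) is compatible with \(P\). By (d), a subset of \(X\) compatible with \(W\) meets only finitely many \(A_v\). By (e), it is then compatible with \(Y-Y'\).

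Conversely, let \(Y'\) witness avoidance, and let \(v\in V_j\cap\mathrm{col}(X)\). By (d), \(X\cap A_v\) is compatible with \(W\), and hence with \(B_{j,v}-Y'\). By (e), the latter set is finite, so \(Y'\) meets \(B_{j,v}\). By (f), this happens for only finitely many \(v\). This proves (4).

Now choose the \(V_i\) infinite and pairwise disjoint, and put \(V'_j=\bigcup\{V_i:(i,j)\in E\}\). Form \(Y_0\) from the \(V_i\), and \(Y_1\) from the \(V'_j\), as above. Every subset of \(H\) equals \(\mathrm{col}(X)\) for some \(X\). So for points \(P=^*C_i\) and \(Q=^*C_j\), (4) gives
\[
P\mathrel\varepsilon Q\iff V_i\subseteq^*V'_j\iff(i,j)\in E.
\]
These parameters are proper and code \((N,E)\). □

Let \(\theta^\#\) say that there are proper parameters whose coded structure satisfies \(\chi\wedge\theta\), with set quantifiers read as ranging over selections. This is a first-order sentence about the ordering. Compatibility is the existence of a common upper bound, intersection is the meet, and \(X-Y\) is the largest element below \(X\) whose meet with \(Y\) is least.

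By Claim 4, selection always gives full monadic quantification. So if \(\theta^\#\) holds in \(\mathcal L\), the witnessing structure is a copy of \((V_\omega,\in)\), and \(\theta\) is true. By Claim 5 such a copy can be coded, which gives the converse.

For the quotient, observe that \(\theta^\#\) can be written with compatibility as its only relation, applied to terms built with \(\cap\) and \(-\). A variable ranging over subsets of a term \(t\) is replaced by \(X\cap t\). Closure of the small sets under union says that \(X\) is small whenever \(X\cap Y\) and \(X-Y\) are. Now \(\mathcal L\) is closed under finite additions from \(\mathcal R-\mathcal S\). So compatibility and the two operations respect \(=^*\), and they have the same definitions in the quotient. Hence \(\theta^\#\) has the same truth value there.

Finally, represent classes by their sets of programs. Membership in \(I\), inclusion, and \(\subseteq^*\) are then arithmetical properties. For definable \(\mathcal S\), this reduces both theories to true second-order arithmetic. □

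**COROLLARY 1.** *There is a first-order sentence about \((\mathrm{Ex},\subseteq)\) that is, provably in ZFC, equivalent to the statement that every real is constructible. If ZFC is consistent, this sentence is independent of ZFC.*

*Proof.* That statement is expressible in second-order arithmetic and independent of ZFC [14]. The proof of Theorem 1 is carried out in ZFC. □

The omission of \(\mathrm{Bc}^*\) is necessary. Harrington proved that \(\mathcal R\in\mathrm{Bc}^*\) (see [8]), so its ordering is a power set algebra. More generally, a family closed under subclasses and finite unions is a relatively complemented distributive lattice, and has a decidable theory [9].

We turn from classes to machines.

**Definition 3.** \(\mathrm{Mach}(I)\) is the countable family of the classes \(I(M)\), ordered by inclusion.

**THEOREM 2.** *Let \(a\in N\cup\{*\}\), and let \(J\) be any criterion other than \(\mathrm{Ex}^a\). Then \(\mathrm{Mach}(\mathrm{Ex}^a)\) and \(\mathrm{Mach}(J)\) are not elementarily equivalent.*

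*Proof.* The empty class and all singletons belong to \(\mathrm{Mach}(I)\). Functions can therefore be represented by atoms, and statements about unions and differences are first order. Let \(\delta(I)\) be the least \(k\) such that every difference of two members of \(\mathrm{Mach}(I)\) is a union of \(k\) members, or \(\infty\) if there is no such \(k\).

Claims 6–8 show that \(\delta(\mathrm{Ex}^n)=n+2\) and that \(\delta\) is infinite for the remaining criteria. Claim 9 separates \(\mathrm{Ex}^*\) from each \(\mathrm{Bc}^m\).

**CLAIM 6.** \(\delta(\mathrm{Ex}^n)\le n+2\).

*Proof of Claim 6.* Given \(p\) and the values of \(f\), one can guess the first \(i\) anomalies of \(p\) so that the guesses converge correctly if there are at least \(i\), and diverge otherwise. At time \(s\), take the first \(i\) numbers \(x\) such that \(x\ge s\) or \(p\) has not returned \(f(x)\) on input \(x\) within \(s\) steps. Non-anomalies can be guessed similarly. The machines below pad their outputs with all their guesses, so they converge only if the guesses do.

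Let \(M,M'\) be given. For \(i\le n\), machine \(M_i\) guesses the final program \(p\) of \(M\), its first \(i\) anomalies, and its first \(n\) non-anomalies. Let \(q\) be \(p\) corrected at those \(i\) anomalies. The output of \(M_i\) is a program that is undefined at the \(n\) non-anomalies. At any other \(x\), it waits until \(M'\) has changed its mind \(x\) times on initial segments of \(\varphi_q\), and then returns \(\varphi_q(x)\).

This program has already spent its \(n\) anomalies. It therefore succeeds iff \(\varphi_q=f\) and \(M'\) diverges on \(f\). So \(M_i\) identifies \(f\) iff \(M\) converges on \(f\) with exactly \(i\) anomalies and \(M'\) diverges on \(f\).

Machine \(M_{n+1}\) guesses the final program of \(M'\) and its first \(n+1\) anomalies, and outputs the padded conjecture of \(M\). It identifies \(f\) iff \(M\) does and \(M'\) converges on \(f\) with more than \(n\) anomalies. The union of these \(n+2\) classes is \(\mathrm{Ex}^n(M)-\mathrm{Ex}^n(M')\). □

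**CLAIM 7.** \(\delta(\mathrm{Ex}^n)>n+1\).

*Proof of Claim 7.* We use movable anomalies, a technique of Case and Smith [8]. Let \(z\) code a tuple of \(n+1\) machines from the effective list. Uniformly in \(p\) and \(z\), we construct a partial function \(\psi\). The construction maintains

- a string \(\sigma\) with \(\sigma(0)=\langle p,z\rangle\);
- positions \(0<h_1<\dots<h_{n+1}<|\sigma|\), of which the first \(n\) are called *holes*;
- an arrangement \(M_1,\dots,M_{n+1}\) of the tuple.

Let \(q_i=M_i(\sigma[h_i])\). For \(i\le n\), let \(\sigma^i\) be \(\sigma\) with its entry at \(h_i\) replaced by \(2\). To *restart from \(i\)* is to append \(n+2-i\) zeros to \(\sigma\) and make their positions the new \(h_i,\dots,h_{n+1}\). Begin with \(\sigma=(\langle p,z\rangle)\) and a restart from \(1\).

*Stage \(s\).* Find the least \(i\), if any, to which one of the following rules applies, and carry out the first rule that applies to it.

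(R1) *Condition:* \(M_i\) outputs something other than \(q_i\) on an initial segment, longer than \(h_i\), of \(\sigma\) or (if \(i\le n\)) of \(\sigma^i\). *Action:* If this occurs only on \(\sigma^i\), replace \(\sigma\) by \(\sigma^i\). Replace \(M_i\) by the next member of the tuple in cyclic order, skipping \(M_1,\dots,M_{i-1}\). Put the unused members in the later places, and restart from \(i\).

(R2) *Condition:* \(i\le n\), \(\sigma(h_i)=0\), and \(\varphi_{q_i}(h_i)=0\) within \(s\) steps. *Action:* Set \(\sigma(h_i)=1\), and restart from \(i+1\).

End the stage by appending \(0\) to \(\sigma\) and making \(\psi\) agree with \(\sigma\) off the holes. Only entries at holes are ever altered, so \(\psi\) is well defined.

On an input \(\tau\) beginning with \(\langle p,z\rangle\), let \(M\) output \(p\), and let \(M'\) run \(|\tau|\) stages of the construction. If \(\tau\) has the value \(2\) at a current hole, \(M'\) outputs \(\mathrm{pad}(p,h)\) for the least such hole \(h\). Otherwise it outputs \(\mathrm{pad}(M_{n+1}(\tau),h_{n+1})\).

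Suppose that \(\Delta=\mathrm{Ex}^n(M)-\mathrm{Ex}^n(M')\) is the union of the classes of the machines coded by \(z\). By the recursion theorem, choose \(p\) with \(\varphi_p=\psi\). The positions that eventually stay fixed are \(h_1,\dots,h_k\), for some \(k\le n+1\), and the others tend to infinity. Places \(1,\dots,k\) act only finitely often, since (R1) moves \(h_i\) and (R2) acts at most once for each value of \(h_i\). Hence \(\sigma\) converges to a total function \(f\) that extends \(\psi\). Since \(\psi\) is undefined only at the permanent holes, \(f\) is computable and \(f\in\mathrm{Ex}^n(M)\). At those holes \(f\) takes values in \(\{0,1\}\).

Let \(i\le\min(k,n)\), and let \(f^i\) be \(f\) with the value \(2\) at \(h_i\). Since (R1) eventually never applies to \(i\), the machine \(M_i\) converges to \(q_i\) on both \(f\) and \(f^i\). Rule (R2) ensures that \(h_i\) is an anomaly of \(q_i\) on \(f\). So if \(M_i\) identified \(f\), it would also identify \(f^i\). But \(M'\) converges on \(f^i\) to \(\mathrm{pad}(p,h_i)\), whence \(f^i\notin\Delta\). Thus \(M_i\) does not identify \(f\).

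*Case (1): \(k\le n\).* Place \(k+1\) acts by (R1) infinitely often, cycling through all the remaining machines. Each sufficiently late action secures a new mind change on an initial segment of \(f\). So no machine of the tuple identifies \(f\). Yet \(M'\) diverges on \(f\), since its padding tends to infinity. Hence \(f\in\Delta\), a contradiction.

*Case (2): \(k=n+1\).* On \(f\), the machine \(M'\) eventually copies \(M_{n+1}\) with constant padding. So \(f\in\Delta\) iff \(M_{n+1}\) fails to identify \(f\), that is, iff no machine of the tuple identifies \(f\). This too is a contradiction. □

**CLAIM 8.** *If \(J\) is \(\mathrm{Ex}^*\) or \(\mathrm{Bc}^m\), then \(\delta(J)=\infty\).*

*Proof of Claim 8.* Directly from the definitions, \(\{e:\varphi_e\in J(M)\}\) is always \(\Sigma^0_3\). Let \(M\) identify all constant functions. On input beginning with \(i\), let \(M'\) conjecture the function with constant value \(i\) and domain \(\mathrm{dom}\,\varphi_i\), patched with the data if \(J=\mathrm{Bc}^m\). The constant function \(i\) lies in \(J(M)-J(M')\) iff \(\mathrm{dom}\,\varphi_i\) is coinfinite. This condition is not \(\Sigma^0_3\) [15], so the difference is not a finite union of members of \(\mathrm{Mach}(J)\). □

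**CLAIM 9.** *In \(\mathrm{Mach}(\mathrm{Bc}^m)\), the union of two members with a common upper bound is a member. In \(\mathrm{Mach}(\mathrm{Ex}^*)\), this fails.*

*Proof of Claim 9.* Let \(\mathcal U\subseteq\mathrm{Bc}^m(M)\) be such a union. Its index set is \(\Sigma^0_3\). So there are uniformly r.e. sets \(G_{\langle e,w\rangle}\) such that \(\varphi_e\in\mathcal U\) iff some \(G_{\langle e,w\rangle}\) is infinite. Call \(c=\langle e,w\rangle\) *genuine* iff \(G_c\) is infinite. Call it *refuted* by \(f[s]\) iff \(c<s\) and \(\varphi_e\) is seen within \(s\) steps to return a value conflicting with \(f[s]\).

On input \(f[s]\), let \(u\) be the least newly refuted number, or \(s\) if there is none. Output a program that, on input \(x\), waits for \(x\) elements to appear in \(G_c\) for some unrefuted \(c<u\), and then runs \(M(f[s])\) on \(x\). This program is equivalent to \(M(f[s])\) if some unrefuted \(c<u\) is genuine. Otherwise it has finite domain.

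If \(f\in\mathcal U\), some genuine number is never refuted. Since \(u\to\infty\), our machine identifies \(f\). If \(f\notin\mathcal U\), every genuine number is eventually refuted. The output has finite domain whenever the least unrefuted genuine number becomes refuted, and whenever none is left. One of these happens infinitely often. So our machine identifies exactly \(\mathcal U\).

For \(\mathrm{Ex}^*\), run the construction of Claim 7 with one machine \(M_1\), one position \(h_1\), which is a hole, and rule (R1) only. On input beginning with \(\langle p,z\rangle\), consider the following machines.

- \(M\) outputs \(p\).
- \(M'\) outputs \(p\) if the input has the value \(2\) at the current hole, and a program for the empty function otherwise.
- \(M''\) outputs a program that, on \(x\), waits for \(x\) restarts and then runs \(p\) on \(x\).

Both \(\mathrm{Ex}^*(M')\) and \(\mathrm{Ex}^*(M'')\) lie within \(\mathrm{Ex}^*(M)\). Suppose their union is \(\mathrm{Ex}^*(M_1)\), and choose \(z\), \(p\), and \(f\) as before. If there are infinitely many restarts, then \(M''\) identifies \(f\) while \(M_1\) diverges on it. Otherwise \(M_1\) converges to the same program on \(f\) and \(f^1\), and so identifies both or neither. But then \(f^1\) is in the union and \(f\) is not. Either case is a contradiction. □

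This completes the proof of Theorem 2. □

## 4. RELATED WORK AND FURTHER PROBLEMS

In learning from text, a machine receives an enumeration of an r.e. language and conjectures grammars for it. The analogs of our criteria are \(\mathrm{TxtEx}^a\) and \(\mathrm{TxtBc}^m\) [13]. There Wiehagen's question has the opposite answer, since no infinite language can be added to the class of finite languages [10, 13]. The complexity of the theory is nevertheless the same.

**COROLLARY 2.** *For \(a\in N\cup\{*\}\) and \(m\in N\), the first-order theories of \((\mathrm{TxtEx}^a,\subseteq)\) and \((\mathrm{TxtBc}^m,\subseteq)\) are many-one equivalent to true second-order arithmetic.*

*Proof.* Apart from the passage to the quotient, the lower bound in Theorem 1 used only the countable list \(L_0,L_1,\dots\) and the two transfer properties in Claim 1. Let \(k\) be the error bound of the criterion, or \(0\) if that bound is \(*\). Put
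\[
\Theta(f)=\{\langle x,f(x),y\rangle:x\in N,\ y\le2k\}.
\]
A text for \(\Theta(f)\) reveals \(f\), so \(\Theta\) carries classes in \(\mathrm{Ex}\) to classes in \(\mathrm{TxtEx}\).

Conversely, from the values of \(f\) we can feed a text for \(\Theta(f)\) to a language learner. Turn each of its grammars into the program that, on \(x\), returns the first \(u\) for which the grammar generates \(k+1\) triples \(\langle x,u,y\rangle\). A grammar with at most \(k\) errors yields \(f\) exactly. One with finitely many errors yields a finite variant of \(f\). So preimages of learnable classes lie in \(\mathrm{Bc}\), using \(\mathrm{Ex}^*\subseteq\mathrm{Bc}\) in the latter case. The upper bound holds because second-order arithmetic can quantify over texts. □

The closest earlier results concern particular properties of the ordering. Barzdin [3] and Blum and Blum [6] showed that it is not directed, and (†) in Claim 2 is a form of their argument for finitely many machines at once. Apsītis et al. [1, 2] studied which finite patterns of learnable and unlearnable unions can occur. Case and Fulk [7] excluded maximal elements and asked whether improvements can be found algorithmically. Jain, Kötzing, and Stephan [12] answered the two questions left open there, and studied the classes that are compatible with every learnable class.

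Coding a structure by parameters and then expressing the correctness of the parameters is a standard method. Theorem 1 is an analog of Simpson's theorem on the Turing degrees [16]. Harrington and Nies [11] interpret true first-order arithmetic in the r.e. sets under inclusion. What is particular here is that the relations come from failures of union, while the countability of the set of machines forces every coded structure to carry all of its subsets.

Beros [5] determined the arithmetical complexity of deciding whether a given r.e. family of languages is learnable. Ben-David et al. [4] found a statistical learning problem, over an uncountable domain, whose learnability is independent of ZFC. In Corollary 1 the targets are computable functions, and the learnability of each single class is an arithmetical property of that class. The independence comes from how the classes fit together.

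Three problems remain open here. We have not determined the degree of the theory of \(\mathrm{Mach}(\mathrm{Ex})\). We do not know how many quantifier alternations are needed for undecidability in \((\mathrm{Ex},\subseteq)\). Finally, Theorem 2 uses the exact classes \(I(M)\), and we do not know whether the full orderings \((\mathrm{Ex}^n,\subseteq)\), for different finite \(n\), can be isomorphic.
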